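# Sharp Approximation and Learning Rates in Variation Spaces for Encoder–Decoder Neural Operators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yang and Shi showed that an operator in the variation space between two Hilbert spaces is approximated by encoder–decoder networks of width $N$ at the rate $N^{-1/2}$, and is learned from $K$ samples with squared error $K^{-1/2}(\log K)^{3/2}$. We determine the optimal rates. Suppose that the input encoding error is $O(m^{-s})$, where $s=0$ requires no decay. For every Lipschitz activation, the same networks with the same norm budget have finite-width error $N^{-1/2}(\log N)^{-1-s}$. The same least-squares estimator has finite-sample error $K^{-1/2}(\log K)^{-2s(s+1)/(2s+1)}$. The constants do not depend on the encoding dimensions, and neither order can be improved in this generality. For ReLU and Gaussian inputs with algebraically decaying spectrum we also find the exact orders, which are smaller by the factors $(\log N)^{-1/4}$ and $(\log K)^{-1/4}$. For noiseless data, the finite-sample error falls to $K^{-1}$ up to logarithms.

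## 1 Introduction

Many tasks in scientific computing require repeated evaluation of a map between function spaces, such as the map from the coefficients of a differential equation to its solution. Operator learning replaces this map by a surrogate fitted to data. In encoder–decoder models such as DeepONet [17] and PCA-Net [4], the surrogate is a neural network acting between finitely many input and output coordinates.

Finite smoothness of the target does not guarantee algebraic rates for such models, either in the number of parameters [13] or in the number of samples [12]. Yang and Shi [27] therefore carried the variation spaces of shallow networks [1, 2] over to operators between Hilbert spaces. Besides two encoding errors, their approximation bound contains the Monte Carlo term $N^{-1/2}$, and their generalization bound contains the term $K^{-1/2}(\log K)^{3/2}$. They propose $N^{-1/2}$ as a dimension-uniform benchmark and do not settle its optimality.

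Later work has widened the scope of the Monte Carlo bound. It now covers outputs in Banach spaces of nontrivial type [16], uniform error on compact sets [24], and greedy training [3]. Faster width rates are available for spectral Barron operators of higher regularity, with exponents that depend on the truncation dimension [6]. The sharp results for variation spaces in [15, 19, 23, 28] concern scalar functions in a fixed dimension.

The closest dimension-free improvements known to us come from metric entropy. For scalar outputs in $L^2$ and encoding error $O(m^{-s})$, the stratified sampling bound of Makovoz [18] gives $N^{-1/2}(\log N)^{-1/2-s}$. For $s>0$, the convex-hull entropy bound of Carl, Kyrezi and Pajor [7] corresponds to the learning rate $K^{-1/2}(\log K)^{-s}$. Both use only the covering numbers of the set of neurons, and we show that neither rate is optimal.

Put
$$\beta=\beta(s):=\frac{2s(s+1)}{2s+1}=s+\frac{s}{2s+1}.$$
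Our contributions are the following.

**(1) The optimal finite-width term.** We replace $N^{-1/2}$ by $N^{-1/2}(\log N)^{-1-s}$ in every Bochner $L^q$-norm with $2\le q<\infty$. The case $s=0$ uses exactly the hypotheses of [27, Theorem 3.1]. We also bound the finite-width error on both sides by Kolmogorov widths, for each activation and input law.

**(2) The optimal finite-sample term.** We replace $K^{-1/2}(\log K)^{3/2}$ by $K^{-1/2}(\log K)^{-\beta}$, without requiring the activation to be homogeneous. The coefficient is proportional to the noise level, so the rate becomes $K^{-1}$ up to logarithms for exact data.

**(3) Matching lower bounds and exact rates for ReLU.** The orders in the last two rows are sharp.

| Setting | Finite-width error | Squared finite-sample error |
|---|---|---|
| Bounds of [27] | $N^{-1/2}$ | $K^{-1/2}(\log K)^{3/2}$ |
| Worst Lipschitz activation and input law, $s\ge0$ | $N^{-1/2}(\log N)^{-1-s}$ | $K^{-1/2}(\log K)^{-\beta}$ |
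| ReLU and Gaussian input, $s>0$ | $N^{-1/2}(\log N)^{-5/4-s}$ | $K^{-1/2}(\log K)^{-\beta-1/4}$ |

Section 2 fixes the setting. Sections 3 and 4 state the approximation and generalization results, and Sections 5–7 prove them. Appendix A states the probabilistic tools.

## 2 Encoder–Decoder Networks and Variation Spaces

Let $\mathcal U$ and $\mathcal V$ be separable real Hilbert spaces with orthonormal bases $(e_j)$ and $(e_j')$, where $\dim\mathcal U=\infty$. Let $\rho$ be a Borel probability measure on $\mathcal U$. We write $|\cdot|$ for Hilbert norms and $\|\cdot\|_q$ for the scalar or Bochner $L^q(\rho)$-norm. Unless stated otherwise, $C$ and $c$ are positive constants depending only on $s$ and $q$.

### 2.1 Encoder–Decoder Networks

Let $\bar u=(1,u)\in\overline{\mathcal U}=\mathbb R\oplus\mathcal U$, and let $\mathbb B$ be the closed unit ball of $\overline{\mathcal U}$. The activation $\sigma$ is $L$-Lipschitz. For $h\in\mathbb B$, put
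$$\varphi_h(u)=\sigma(\langle\bar u,h\rangle),\qquad a(u)=|\sigma(0)|+L|\bar u|,$$
so that $|\varphi_h|\le a$. Let $P_m^{\mathcal U}$ and $P_n^{\mathcal V}$ project onto the first $m$ and $n$ basis vectors, and let $\mathcal V_n=P_n^{\mathcal V}\mathcal V$. Define
$$\mathcal N_N(B)=\Big\{\sum_{i=1}^Nb_i\varphi_{h_i}:\ h_i\in\mathbb B,\ b_i\in\mathcal V,\ \sum_i|b_i|\le B\Big\},$$
$$\mathcal N_{m,n,N}(B)=\{P_n^{\mathcal V}\circ F\circ P_m^{\mathcal U}:F\in\mathcal N_N(B)\}\subset\mathcal N_N(B).$$
The second class is the encoder–decoder class of [27].

Let $T_j$ be the projection of $\overline{\mathcal U}$ that deletes the first $j-1$ coordinates, with the constant coordinate counted first. For $s\ge0$, set
$$A_{s,q}=\sup_{j\ge1}j^s\|T_j\bar u\|_q,\qquad \tau_{m,q}=\sup_{h\in\mathcal U,\ |h|\le1}\|\langle(I-P_m^{\mathcal U})u,h\rangle\|_q .$$
Thus $A_{0,q}=\|\bar u\|_q$. In general, $A_{s,q}$ is finite exactly when $\rho$ has a finite $q$-th moment and the input encoding error $\|I-P_m^{\mathcal U}\|_q$ is $O(m^{-s})$. Also, $\tau_{m,q}\le\|I-P_m^{\mathcal U}\|_q$.

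For $s>0$, we denote by $\rho_s$ any centered Gaussian measure with covariance eigenvectors $e_j$ and nonincreasing eigenvalues
$$\lambda_j\asymp j^{-2s-1}.\tag{2.1}$$
It satisfies $A_{s,q}<\infty$ for every finite $q$. Constants in statements about $\rho_s$ may depend on those in (2.1).

### 2.2 The Variation Space

The space $\mathbb V$ of [27] consists of the maps $\mathscr G=\int_{\mathbb B}\varphi_h\,d\Lambda(h)$, where $\Lambda$ is a $\mathcal V$-valued Borel measure of bounded variation. The norm $\|\mathscr G\|_{\mathbb V}$ is the least total variation of such a measure. By [27, Proposition 2.2] and polar decomposition,
$$\mathscr G(u)=\|\mathscr G\|_{\mathbb V}\int_{\mathbb B}\varphi_h(u)\,v(h)\,d\nu(h)\tag{2.2}$$
for some probability measure $\nu$ and some measurable $v$ with $|v|=1$. We use the same notation for scalar outputs.

## 3 Sharp Operator Approximation in Variation Space

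**Theorem 3.1 (Finite-width approximation).** *Let $2\le q<\infty$, $s\ge0$ and $A_{s,q}<\infty$. For every $\mathscr G^\dagger\in\mathbb V$ and $m,n,N\ge1$, some $F\in\mathcal N_{m,n,N}(\|\mathscr G^\dagger\|_{\mathbb V})$ satisfies*
$$\|\mathscr G^\dagger-F\|_q\le\underbrace{L\|\mathscr G^\dagger\|_{\mathbb V}\,\tau_{m,q}}_{\text{input encoding}}+\underbrace{\|(I-P_n^{\mathcal V})\mathscr G^\dagger\|_q}_{\text{output encoding}}+\underbrace{\frac{C(|\sigma(0)|+LA_{s,q})\|\mathscr G^\dagger\|_{\mathbb V}}{\sqrt N\,(\log 2N)^{1+s}}}_{\text{finite width}}.$$

To discuss optimality, define the worst-case finite-width error and the Kolmogorov widths of the scalar neurons:
$$E_N(\sigma,\rho)=\sup_{\|\mathscr G\|_{\mathbb V}\le1}\ \inf_{F\in\mathcal N_N(1)}\|\mathscr G-F\|_2,\qquad d_r=\inf_{\substack{Y\subset L^2(\rho)\\ \dim Y\le r}}\ \sup_{h\in\mathbb B}\operatorname{dist}(\varphi_h,Y).$$

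**Theorem 3.2 (Reduction to Kolmogorov widths).** *Suppose that $\dim\mathcal V=\infty$ and $\|\bar u\|_2<\infty$. For all $N,r\ge1$,*
$$\frac{d_{2N}}{\sqrt{8N}}\le E_N(\sigma,\rho)\le C\Big(\frac{d_r}{\sqrt N}+\frac{r^2\|a\|_2}{N}\Big).$$
*The lower bound persists if $F$ may be any map with values in some $N$-dimensional subspace. In particular, it holds for networks with unrestricted weights.*

Define a $1$-Lipschitz activation by
$$\sigma_*(t)=\frac{\sin(\pi8^it)}{\pi8^i}\quad\text{for }2^{-i-1}\le t\le2^{-i},\ i\ge1,\qquad \sigma_*(t)=0\quad\text{otherwise}.$$

**Theorem 3.3 (Exact approximation orders).** *Let $\dim\mathcal V=\infty$ and $s>0$. For $N\ge2$,*
$$E_N(\sigma_*,\rho_s)\asymp\frac1{\sqrt N(\log N)^{1+s}},\qquad E_N(\mathrm{ReLU},\rho_s)\asymp\frac1{\sqrt N(\log N)^{5/4+s}}.$$
*Both lower bounds also hold for $s=0$, with $\rho$ the centered Gaussian law of covariance $I_k/k$ on the first $k\asymp\log N$ coordinates.*

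The encoding terms in Theorem 3.1 vanish as $m,n\to\infty$, and $\|\cdot\|_q\ge\|\cdot\|_2$. Its finite-width term therefore has the optimal order for every $s\ge0$ and $2\le q<\infty$.

**Parametric complexity.** Take $q=2$, and let $(e_j)$ be the eigenbasis of $\mathbb E[u\otimes u]$, with decreasing eigenvalues $\lambda_j$. Then
$$\tau_{m,2}^2=\lambda_{m+1}\le\frac2m\sum_{j>m/2}\lambda_j\lesssim m^{-2s-1}.$$
If the output encoding error is $O(n^{-s'})$, accuracy $\epsilon$ is reached with
$$N(m+n+1)\lesssim\epsilon^{-2-\max\{2/(2s+1),\,1/s'\}}\big(\log(1/\epsilon)\big)^{-2-2s}$$
parameters. The count in [27] is $\epsilon^{-2-\max\{1/s,\,1/s'\}}$.

**Relation to earlier techniques.** Approximating a neuron inside a kernel ball of exponentially large radius is an idea from learning theory [10, 22]. Monte Carlo integration with a growing number of control variates is studied in [21], and Christoffel-weighted sampling in [8]. We combine these ideas with an anisotropic partition of $\mathbb B$. A further step is needed because correcting vector-valued weights may increase their total norm. Lemma 5.3 shows that, with positive probability, the increase is of second order.

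## 4 Sharp Generalization in Variation Space

Let $(u_i,y_i)_{i=1}^K$ be independent copies of $(u,y)$, where
$$u\sim\rho,\qquad y=\mathscr G^\dagger(u)+\varepsilon,\qquad \mathbb E[\varepsilon\mid u]=0.$$
The bases are independent of the sample. We enlarge $L$, if necessary, so that $|\sigma(0)|\le L$. As in [27], $\widehat{\mathscr G}_B$ is any minimizer of $\sum_i|F(u_i)-y_i|^2$ over $\mathcal N_{m,n,N}(B)$, and we make the following assumption.

**Assumption 1.** For all $t\ge0$,
$$\mathbb P(|\bar u|>t)\le2e^{-t^2/C_u^2},\qquad \mathbb P(|\varepsilon|>t)\le2e^{-t^2/C_\varepsilon^2}.$$
We take $C_\varepsilon=0$ when $\varepsilon=0$.

The leading term involves
$$\Sigma_s=\sup_{j\ge1}j^s\big(\mathbb E\,|\varepsilon|^2|T_j\bar u|^2\big)^{1/2}.$$
Assumption 1 alone gives $\Sigma_0\le CC_uC_\varepsilon$, and in general $\Sigma_s\le CC_\varepsilon A_{s,4}$. If $\mathbb E[|\varepsilon|^2\mid u]\le\varsigma^2$, then $\Sigma_s\le\varsigma A_{s,2}$.

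**Theorem 4.1 (Generalization bound).** *Suppose that Assumption 1 holds, $s\ge0$ and $B\ge\|\mathscr G^\dagger\|_{\mathbb V}$. Let $\delta\in(0,1)$ and $\ell=\log(12K/\delta)$. With probability at least $1-\delta$,*
$$\begin{aligned}\|\widehat{\mathscr G}_B-\mathscr G^\dagger\|_2^2\le{}&\|(I-P_n^{\mathcal V})\mathscr G^\dagger\|_2^2+CL^2\|\mathscr G^\dagger\|_{\mathbb V}^2\Big(\tau_{m,2}^2+\frac{A_{s,2}^2}{N(\log2N)^{2+2s}}\Big)\\[2pt]&+\underbrace{\frac{CBL\,\Sigma_s}{\sqrt K(\log2K)^{\beta}}}_{\text{leading finite-sample term}}+\underbrace{C\Big(\frac{C_\varepsilon^2\ell^2}{K^{7/8}}+\frac{B^2L^2C_u^2\ell^4}{K}\Big)}_{\text{remainder}}.\end{aligned}$$

For the lower bounds, fix $\varsigma>0$ and take $\varepsilon=\varsigma g e_1'$, with $g$ standard normal and independent of $u$. Let
$$R_K(\sigma,\rho)=\inf_{\widehat{\mathscr G}}\ \sup_{\mathscr G^\dagger}\ \mathbb E\|\widehat{\mathscr G}-\mathscr G^\dagger\|_2^2 .$$
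The infimum is over all estimators, which may know $\rho$. The supremum is over $\mathcal V_n$-valued targets with $\|\mathscr G^\dagger\|_{\mathbb V}\le1$, so there is no output encoding error.

**Theorem 4.2 (Exact minimax orders).** *Let $s>0$. For all large $K$, with constants that may depend on $\varsigma$ but not on $n$,*
$$R_K(\sigma_*,\rho_s)\asymp\frac1{\sqrt K(\log K)^{\beta}},\qquad R_K(\mathrm{ReLU},\rho_s)\asymp\frac1{\sqrt K(\log K)^{\beta+1/4}}.$$
*Both orders are attained by $\widehat{\mathscr G}_1$ whenever $m,N\ge K$. Moreover, the supremum of $R_K(\mathrm{ReLU},\rho)$ over all $\rho$ on the unit ball of $\mathcal U$ has order $K^{-1/2}$.*

Hence the leading term of Theorem 4.1 has the optimal order for every $s\ge0$.

**Noiseless data.** For $\varepsilon=0$, the finite-sample error in Theorem 4.1 is $O(\ell^4/K)$, whereas [27] gives $O(\ell^{3/2}/\sqrt K)$. This gain comes from transferring the scalar optimistic bound of [25] to Hilbert-valued outputs. The exponent is optimal by a standard example (compare [25, Section 3]). Let $u$ be uniform on $e_1,\dots,e_{2K}$, and let $h$ have independent coordinates $\pm(2K)^{-1/2}$. The target $\frac12\langle u,h\rangle e_1'$ lies in the ReLU unit ball, and its unobserved coordinates force a risk of at least $1/(16K)$.

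**What remains open.** For ReLU and the worst non-Gaussian input law, our upper and lower bounds differ by $(\log N)^{1/4}$ for approximation. For learning with $s>0$, they differ by $(\log K)^{1/4}$. Our approximation lower bounds use targets whose output dimension grows with $N$, whereas the learning lower bounds already hold for scalar outputs.

## 5 Proofs of Theorems 3.1 and 3.2

For an integer $k\ge1$, let $D_k$ be the diagonal operator on $\overline{\mathcal U}$ with entries $\min\{1,(j/k)^{s+1}\}$. Put $\omega_k(u)=|D_k\bar u|$, so that $0<\omega_k(u)\le|\bar u|$.

**Lemma 5.1 (Anisotropic cells).**

(a) *For every finite measure $\mu$ on $\mathcal U$,*
$$\|\omega_k\|_{L^q(\mu)}\le(s+1)k^{-s}\sup_jj^s\|T_j\bar u\|_{L^q(\mu)}.$$

(b) *The ball $\mathbb B$ has a partition into $J_k\le e^{(s+3)k}$ Borel cells, with centers $c_i\in\mathbb B$, such that $z_k(h):=D_k^{-1}(h-c_i)$ has norm at most $2$ on the $i$-th cell.*

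*Proof.* We have $D_k=k^{-s-1}\sum_{j\le k}(j^{s+1}-(j-1)^{s+1})T_j$. Part (a) follows from the triangle inequality and $j^{s+1}-(j-1)^{s+1}\le(s+1)j^s$.

For (b), let $\mathcal E$ be the image under $D_k^{-1}$ of the unit ball in the first $k$ coordinates. It contains that ball, and the ratio of their volumes is $(k^k/k!)^{s+1}\le e^{(s+1)k}$. Take a maximal $1$-separated set $\{x_i\}\subset\mathcal E$. The open balls of radius $1/2$ about its points are disjoint and lie in $\frac32\mathcal E$, so it has at most $3^ke^{(s+1)k}$ points.

Put $c_i=D_kx_i$, and assign $h$ to the first $i$ with $|D_k^{-1}(h-c_i)|\le2$. Such an index exists because $D_k$ is the identity on the remaining coordinates. ∎

**Lemma 5.2 (Low-dimensional approximation of neurons).** *There is $\kappa=\kappa(s)$ such that*
$$\chi_{k,r}(u):=\frac{\kappa L\omega_k(u)}k+\frac{e^{\kappa k}a(u)}{\sqrt r}$$
*has the following properties for all integers $k,r\ge1$.*

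(a) *For every probability measure $\nu$ on $\mathbb B$, there is a subspace $\mathcal S\subset L^2(\nu)$ of dimension at most $r$ with $\operatorname{dist}(\varphi_\cdot(u),\mathcal S)\le\chi_{k,r}(u)$ for every $u$.*

(b) *For every finitely supported measure $\mu$ on $\mathcal U$, there is a subspace $Y\subset L^2(\mu)$ of dimension at most $r$ with $\operatorname{dist}(\varphi_h,Y)\le\|\chi_{k,r}\|_{L^2(\mu)}$ for every $h$.*

*Proof.* Let $\mathsf p$ be the probability density proportional to $(\sin(x/4)/x)^4$. It has a finite first moment, and its Fourier transform is supported in $[-1,1]$. Put $\sigma_\Omega(t)=\int\sigma(t-x/\Omega)\mathsf p(x)\,dx$. Then $|\sigma-\sigma_\Omega|\le CL/\Omega$.

The derivative $\sigma_\Omega'$ is entire of exponential type at most $\Omega$ and is bounded by $L$ on $\mathbb R$. Bernstein's inequality for such functions gives $|\sigma_\Omega^{(j)}|\le L\Omega^{j-1}$ on $\mathbb R$ for $j\ge1$.

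For a given $u$, choose $\Omega=k/\omega_k(u)$. On the $i$-th cell, $\langle\bar u,h\rangle=\langle\bar u,c_i\rangle+\langle D_k\bar u,z_k(h)\rangle$. In the Hilbert space $\bigoplus_{i\le J_k}\bigoplus_{j\ge0}\overline{\mathcal U}^{\otimes j}$, define
$$\Xi(h)_{ij}=\tfrac12\mathbf 1_{\{h\in\text{cell }i\}}\big(z_k(h)/4\big)^{\otimes j},\qquad\Theta(u)_{ij}=\frac{2\sigma_\Omega^{(j)}(\langle\bar u,c_i\rangle)}{j!}(4D_k\bar u)^{\otimes j}.$$
Taylor's formula gives $\sigma_\Omega(\langle\bar u,h\rangle)=\langle\Xi(h),\Theta(u)\rangle$. Clearly $|\Xi|\le1$. Since $L/\Omega\le a(u)$, for $\kappa$ large enough we have
$$|\Theta(u)|\le2\sqrt{J_k}\,a(u)(C+e^{4k})\le e^{\kappa k}a(u),\qquad|\varphi_h(u)-\langle\Xi(h),\Theta(u)\rangle|\le\frac{\kappa L\omega_k(u)}k.$$

The operator $\int\Xi\otimes\Xi\,d\nu$ has trace at most $1$, so its $(r+1)$-st eigenvalue is at most $1/r$. If $\Pi$ projects onto its first $r$ eigenvectors, then
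$$\|\langle\Xi(\cdot),(I-\Pi)\Theta(u)\rangle\|_{L^2(\nu)}\le|\Theta(u)|/\sqrt r.$$
Thus (a) holds with $\mathcal S=\{\langle\Xi(\cdot),x\rangle:x\in\operatorname{ran}\Pi\}$. The same argument applied to $\int\Theta\otimes\Theta\,d\mu$, whose trace is at most $e^{2\kappa k}\|a\|^2_{L^2(\mu)}$, bounds the distance in (b) by the sum of the norms of the two terms of $\chi_{k,r}$. This sum is at most $2\|\chi_{k,r}\|_{L^2(\mu)}$, and enlarging $\kappa$ proves (b). ∎

**Lemma 5.3 (Corrected sampling with an exact norm budget).** *Let $\mathscr G=\int\varphi_hv(h)\,d\nu(h)$, where $\nu$ is a probability measure and $|v|=1$. Let $\mathcal S\subset L^2(\nu)$ have dimension at most $r$, where $r\ge1$, and put $\mathsf e(u)=\operatorname{dist}(\varphi_\cdot(u),\mathcal S)$. Then some $F\in\mathcal N_N(1)$ satisfies*
$$\|\mathscr G-F\|_q\le C\Big(\frac{\|\mathsf e\|_q}{\sqrt N}+\frac{r^2\|a\|_q}N\Big).$$

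*Proof.* We may assume $\dim\mathcal S=r$, after replacing a zero subspace by the constants and decreasing $r$ if necessary. Let $f=(f_1,\dots,f_r)$ be an orthonormal basis of $\mathcal S$. Let $\Pi$ be the orthogonal projection onto $\mathcal S$, extended to vector-valued functions. The probability density $w=\frac12(1+|f|^2/r)$ satisfies
$$w\ge\tfrac12,\qquad|f|/w\le\sqrt r,\qquad|f|^2/w\le2r.$$

Draw $h_1,\dots,h_N$ independently from $w\nu$. Put $\hat\nu=N^{-1}\sum_i\delta_{h_i}/w(h_i)$ and $\Delta=\hat\nu-\nu$, and write $\Delta g$ for $\int g\,d\Delta$. By (A1), for Hilbert-valued $g$ and $p\ge2$,
$$(\mathbb E|\Delta g|^p)^{1/p}\le C_p\big(N^{-1/2}\|g\|_{L^2(\nu)}+N^{-1}\sup|g/w|\big).\tag{5.1}$$
Define
$$Z_l=\Delta(f_lv),\qquad\eta=\sum_{l\le r}f_lZ_l,\qquad F_0(u)=\hat\nu\big((v-\eta)\varphi_\cdot(u)\big).$$
Then $F_0$ is a network of width $N$. By (5.1), the vector $Z=(Z_l)\in\mathcal V^r$ satisfies $(\mathbb E|Z|^{2q})^{1/(2q)}\le C\sqrt{r/N}$.

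*The error.* Fix $u$ and write $\varphi=\varphi_\cdot(u)$. Since $\nu(\eta\varphi)=\Delta(v\,\Pi\varphi)$,
$$F_0(u)-\mathscr G(u)=\Delta\big(v\,(I-\Pi)\varphi\big)-\sum_lZ_l\,\Delta(f_l\varphi).$$
We have $|\Pi\varphi|\le a(u)|f|$, and hence $|(I-\Pi)\varphi|/w\le3\sqrt r\,a(u)$. Apply (5.1) to the first term, and apply Cauchy–Schwarz and (5.1) to the second. This gives
$$\big(\mathbb E|F_0(u)-\mathscr G(u)|^q\big)^{1/q}\le C\Big(\frac{\mathsf e(u)}{\sqrt N}+\frac{r\,a(u)}N\Big).\tag{5.2}$$

*The norm budget.* The outer weights of $F_0$ have total norm $B_0=\hat\nu|v-\eta|$. We have
$$|v-\eta|\le1-\langle v,\eta\rangle+\tfrac12|\eta|^2,\qquad\hat\nu\langle v,\eta\rangle=\Delta\langle v,\Pi v\rangle+|Z|^2,\qquad\hat\nu|\eta|^2\le2r|Z|^2.$$
Therefore
$$B_0\le1+X/N+r|Z|^2,\qquad X:=N\Delta(1-\langle v,\Pi v\rangle).$$
Since $|\Pi v|\le|f|$, the variable $X$ is a sum of independent centered variables bounded by $b=6\sqrt r$.

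We claim that $\mathbb P(X\le2b)\ge1/16$. Let $V=\mathbb EX^2$. If $V\le b^2$, the claim follows from Chebyshev's inequality. Otherwise $\mathbb EX^4\le3V^2+b^2V\le4V^2$, and Hölder's inequality gives $\mathbb E|X|\ge\sqrt V/2$. Hence $\mathbb EX_-\ge\sqrt V/4$, and $\mathbb P(X<0)\ge(\mathbb EX_-)^2/V\ge1/16$.

Set $F=F_0/\max\{1,B_0\}\in\mathcal N_N(1)$. On the event $\{X\le2b\}$,
$$|F(u)-F_0(u)|\le(B_0-1)_+\,a(u)\le\big(12\sqrt r/N+r|Z|^2\big)a(u).$$
The $L^q(\mathbb P)$-norm of the last expression is at most $Cr^2a(u)/N$. Combine this with (5.2), integrate the $q$-th power in $u$, and condition on $\{X\le2b\}$. Some realization then satisfies the stated bound. ∎

**Proof of Theorem 3.1.** By scaling, assume $\|\mathscr G^\dagger\|_{\mathbb V}=1$. Minkowski's integral inequality in (2.2) gives
$$\|\mathscr G^\dagger-\mathscr G^\dagger\circ P_m^{\mathcal U}\|_q\le L\tau_{m,q}.$$
Choose $r=\lceil N^{1/8}\rceil$ and $k=\lceil\log(2N)/(32\kappa)\rceil$. Then $e^{\kappa k}/\sqrt r\le CN^{-1/32}$.

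Take $\mathcal S$ from Lemma 5.2(a), and apply Lemma 5.3 with $\rho$ replaced by the law of $P_m^{\mathcal U}u$. Truncating $u$ increases neither $a$ nor $\omega_k$. Using Lemma 5.1(a), we obtain $F_1\in\mathcal N_N(1)$ with
$$\|(\mathscr G^\dagger-F_1)\circ P_m^{\mathcal U}\|_q\le\frac C{\sqrt N}\Big(\frac{LA_{s,q}}{k^{1+s}}+\frac{\|a\|_q}{N^{1/32}}\Big)\le\frac{C(|\sigma(0)|+LA_{s,q})}{\sqrt N(\log2N)^{1+s}}.$$
The triangle inequality proves the theorem for $F=P_n^{\mathcal V}\circ F_1\circ P_m^{\mathcal U}$. ∎

**Proof of Theorem 3.2.** Let $Y\subset L^2(\rho)$ have an orthonormal basis $(g_l)$ with at most $r$ elements. Let $\mathcal S$ be spanned by the functions $h\mapsto\langle\varphi_h,g_l\rangle$. By Fubini's theorem, $\|\mathsf e\|_2\le\sup_h\operatorname{dist}(\varphi_h,Y)$. Lemma 5.3 gives the upper bound.

For the lower bound, let $M=2N$ and $0<d<d_M$. Choose $M$ neurons spanning a parallelepiped whose volume in $L^2(\rho)$ is at least $d/d_M$ times the supremum of such volumes. Each of them is at distance at least $d$ from the span of the others, since otherwise replacing it would exceed the supremum. Their Gram matrix $\Gamma$ therefore satisfies $\operatorname{tr}\Gamma^{-1}\le M/d^2$.

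Take $\mathscr G=M^{-1}\sum_i\varphi_{h_i}e_i'$. Its second-moment operator is $\Gamma/M^2$. Its squared distance from any map with values in an $N$-dimensional subspace is at least the sum of the $N$ smallest eigenvalues of $\Gamma/M^2$. By Cauchy–Schwarz, this sum is at least
$$\frac{N^2}{M^2\operatorname{tr}\Gamma^{-1}}\ge\frac{d^2}{8N}.$$
Let $d\uparrow d_M$. ∎

## 6 Proof of Theorem 4.1

Write $\|\cdot\|_K$ and $\langle\cdot,\cdot\rangle_K$ for the empirical norm and inner product, and let $\mathbf u=(u_1,\dots,u_K)$. Set
$$R=C_u\sqrt{2\ell},\qquad S=C_\varepsilon\sqrt{2\ell},\qquad r=\lceil K^{1/8}\rceil,\qquad\mathcal F=\{F:\mathcal U\to\mathcal V_n:\|F\|_{\mathbb V}\le2B\}.$$
We discard six events, each of probability at most $e^{-\ell}=\delta/(12K)$. If $\varepsilon=0$, the estimates involving the noise are not needed. All suprema below can be taken over countable dense subsets.

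**Step 1: Truncation.** Outside an event of probability $4Ke^{-2\ell}\le e^{-\ell}$, we have $|\bar u_i|\le R$ and $|\varepsilon_i|\le S$ for all $i$. Put
$$\bar\varepsilon(u)=\mathbb E[\varepsilon\mathbf 1_{\{|\varepsilon|>S\}}\mid u],\qquad\xi=\varepsilon\mathbf 1_{\{|\varepsilon|\le S\}}+\bar\varepsilon(u).$$
Then $\mathbb E[\xi\mid u]=0$, $|\xi|\le2S$, and
$$v_\xi(u):=\mathbb E[|\xi|^2\mid u]\le\min\{S^2,\mathbb E[|\varepsilon|^2\mid u]\}.$$
Integrating the tail bound gives $\mathbb E|\bar\varepsilon|^2\le4S^2e^{-2\ell}$. By Markov's inequality, $\|\bar\varepsilon\|_K\le S/\sqrt K$ outside a second event. On the remaining event, $\varepsilon_i=\xi_i-\bar\varepsilon(u_i)$.

**Step 2: The noise process.** For fixed $(u_i,\xi_i)$ and independent standard normal variables $g_i$, define
$$\mu=\frac1K\sum_i|\xi_i|^2\delta_{u_i},\qquad W(f)=\frac1{\sqrt K}\sum_ig_i\xi_if(u_i)\in\mathcal V.$$
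Thus $\mathbb E_g|W(f)|^2=\|f\|^2_{L^2(\mu)}$. Let $\mathsf w$ be a measurable function of $(u_i,\xi_i)_i$ such that
$$\mathbb E_g\sup_{h\in\mathbb B}|W((I-Q)\varphi_h)|\le\mathsf w\tag{6.1}$$
for some orthogonal projection $Q$ of rank at most $r$ in $L^2(\mu)$. We choose $\mathsf w$ in Step 5. Put
$$\bar{\mathsf w}=\mathbb E[\mathsf w\mid\mathbf u],\qquad t^2=C_0\Big(\frac{B\bar{\mathsf w}}{\sqrt K}+\frac{S^2(r+\ell)}K\Big),\qquad Z=\sup_{F\in\mathcal F,\ \|F\|_K\le t}\langle\xi,F\rangle_K.$$

Let $(f_l)$ be an orthonormal basis of the range of $Q$. For $F=\int\varphi_h\,d\Lambda$,
$$\frac1{\sqrt K}\sum_ig_i\langle\xi_i,F(u_i)\rangle=\sum_l\Big\langle W(f_l),\int Ff_l\,d\mu\Big\rangle+\int\big\langle W((I-Q)\varphi_h),d\Lambda(h)\big\rangle.$$
By Bessel's inequality, the first term is at most $(\sum_l|W(f_l)|^2)^{1/2}\,2S\|F\|_K$. Gaussian symmetrization conditionally on $\mathbf u$ therefore gives
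$$\mathbb E[Z\mid\mathbf u]\le C(St\sqrt r+B\bar{\mathsf w})/\sqrt K.$$

Changing $\xi_i$ within the ball of radius $2S$ decreases $Z$ by at most $4S|F^*(u_i)|/K$. Here $(F^*(u_i))_i$ is a maximizer in the closure of the admissible sample values. The squares of these bounds sum to at most $16S^2t^2/K$. By (A2), outside a third event,
$$Z+t\|\bar\varepsilon\|_K\le C\big(St\sqrt{r+\ell}+B\bar{\mathsf w}\big)/\sqrt K\le t^2/8,$$
provided that $C_0$ is large enough. Rescaling those $F$ with $\|F\|_K>t$, we conclude that
$$\langle\varepsilon,F\rangle_K\le\tfrac18\big(t^2+\|F\|_K^2\big)\qquad\text{for all }F\in\mathcal F.\tag{6.2}$$

**Step 3: From empirical to population norms.** Consider the scalar functions $f\mathbf 1_{\{|\bar u|\le R\}}$ with $\|f\|_{\mathbb V}\le1$. They are bounded by $2LR$. By convexity and contraction, their worst-case Rademacher complexity is at most $CLR/\sqrt K$. By (A4) and scaling, outside a fourth event every scalar $f\in\mathbb V$ satisfies
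$$\mathbb E[f^2\mathbf 1_{\{|\bar u|\le R\}}]\le2\|f\|_K^2+CL^2R^2\ell^3\|f\|_{\mathbb V}^2/K.$$

Apply this to $f=\langle F,\mathsf g\rangle$, where $F\in\mathcal F$ and $\mathsf g$ is a standard Gaussian vector in $\mathcal V_n$. We have $\mathbb E_{\mathsf g}f(u)^2=|F(u)|^2$. By (2.2) and Jensen's inequality, $\mathbb E_{\mathsf g}\|f\|_{\mathbb V}^2\le4B^2$. Assumption 1 also gives $\mathbb E[|F|^2\mathbf 1_{\{|\bar u|>R\}}]\le CB^2L^2R^2/K$. Averaging over $\mathsf g$, we obtain
$$\|F\|_2^2\le2\|F\|_K^2+CB^2L^2R^2\ell^3/K\qquad\text{for all }F\in\mathcal F.\tag{6.3}$$

**Step 4: The risk decomposition.** Let $\mathscr G^\sharp$ be the network that Theorem 3.1 provides for $P_n^{\mathcal V}\mathscr G^\dagger$ and $q=2$. Put $F^\sharp=\mathscr G^\sharp-P_n^{\mathcal V}\mathscr G^\dagger$ and $\widehat F=\widehat{\mathscr G}_B-P_n^{\mathcal V}\mathscr G^\dagger$. These two maps and their difference lie in $\mathcal F$. Minimality gives
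$$\|\widehat F\|_K^2\le\|F^\sharp\|_K^2+2\langle\varepsilon,\widehat F-F^\sharp\rangle_K.$$
With (6.2), this yields $\|\widehat F\|_K^2\le3\|F^\sharp\|_K^2+t^2/2$.

By (A3) applied to $|F^\sharp|^2\mathbf 1_{\{|\bar u|\le R\}}$, we have $\|F^\sharp\|_K^2\le2\|F^\sharp\|_2^2+CB^2L^2R^2\ell/K$ outside a fifth event. Hence (6.3) gives
$$\|\widehat F\|_2^2\le C\Big(\|F^\sharp\|_2^2+\frac{B\bar{\mathsf w}}{\sqrt K}+\frac{S^2(r+\ell)+B^2L^2R^2\ell^3}K\Big).\tag{6.4}$$

**Step 5: The choice of $\mathsf w$.** Let $k=\lceil\log(2K)/(32\kappa)\rceil$, and let $Q$ project onto the subspace of Lemma 5.2(b). Put $X_h=|W((I-Q)\varphi_h)|$. The norm of a centered Gaussian vector has sub-Gaussian norm at most a constant times its $L^2$-norm. Consequently,
$$\|X_h-X_{h'}\|_{\psi_2}\le C\|(I-Q)(\varphi_h-\varphi_{h'})\|_{L^2(\mu)}.\tag{6.5}$$
The norm on the right is at most both $2\|\chi_{k,r}\|_{L^2(\mu)}$ and $L\|\langle\bar u,h-h'\rangle\|_{L^2(\mu)}$. Also, $\mathbb E_gX_0\le\|\chi_{k,r}\|_{L^2(\mu)}$. By Lemma A.1 with $\zeta=0$, (6.1) holds with
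$$\mathsf w=C\|\Psi\|_{L^2(\mu)},\qquad\Psi=\sqrt p\,\chi_{k,r}+L\omega_p,$$
for any integer $p\ge1$.

Choose $p=\lceil k^{(2s+2)/(2s+1)}\rceil$. Since $p\le k^2$, we have $\Psi\le CL|\bar u|$. Lemma 5.1(a) for the measure $v_\xi\rho$ gives
$$(\mathbb E\,v_\xi\Psi^2)^{1/2}\le CL\Sigma_s\big(\sqrt p\,k^{-1-s}+\sqrt p\,K^{-1/32}+p^{-s}\big)\le CL\Sigma_sk^{-\beta}.$$
Apply (A3) to $v_\xi\Psi^2\mathbf 1_{\{|\bar u|\le R\}}$. Outside a sixth event,
$$\bar{\mathsf w}\le C\Big(\frac1K\sum_iv_\xi(u_i)\Psi(u_i)^2\Big)^{1/2}\le CL\Sigma_sk^{-\beta}+CLRS\sqrt{\ell/K}.$$

Insert this in (6.4), and use $2BLRS\sqrt\ell\le S^2\ell+B^2L^2R^2$. Theorem 3.1 bounds $\|F^\sharp\|_2$. Finally,
$$\|\widehat{\mathscr G}_B-\mathscr G^\dagger\|_2^2=\|\widehat F\|_2^2+\|(I-P_n^{\mathcal V})\mathscr G^\dagger\|_2^2,$$
which proves the theorem. ∎

## 7 Proofs of Theorems 3.3 and 4.2

The upper bounds for $\sigma_*$ follow from Theorems 3.1 and 4.1. So does the last upper bound of Theorem 4.2, on taking $s=0$ and $m,N$ large. To pass from probability to expectation, take $\delta=1/K$ and note that the squared error never exceeds $4B^2\|a\|_2^2$. It remains to prove the Gaussian upper bounds for ReLU and all the lower bounds.

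Put $\alpha=s+\frac12$. Under $\rho_s$, the coordinates $x_j=\lambda_j^{-1/2}\langle u,e_j\rangle$ are independent and standard normal. Let $X$ be a standard normal variable, $\gamma$ its density, and $H_j$ the orthonormal Hermite polynomials. We use
$$(1+|t|)\gamma(t)|H_j(t)|\le C(j+1)^{-1/4},\qquad|H_j(0)|\asymp(j+1)^{-1/4}\quad(j\text{ even}).\tag{7.1}$$
Indeed, $\gamma H_j=(-1)^j\gamma^{(j)}/\sqrt{j!}$, and $\gamma^{(j)}$ has Fourier transform $(i\xi)^je^{-\xi^2/2}$. By Stirling's formula, both the $L^1$-norm and the total variation of this transform have order $\sqrt{j!}\,(j+1)^{-1/4}$. Fourier inversion gives (7.1).

### 7.1 Upper Bounds for ReLU

For a family $\zeta=(\zeta_h)$ in a Hilbert space with isonormal process $\mathcal W$, write $\operatorname{gw}(\zeta)=\mathbb E\sup_h|\mathcal W(\zeta_h)|$.

**Lemma 7.1.** *Let $\sigma=\mathrm{ReLU}$ and $\rho=\rho_s$. For each $k\ge1$, there are a subspace $Y_0\subset L^2(\rho)$ of dimension at most $e^{Ck}$, and functions $y_h\in Y_0$ and $\zeta_h\in L^2(\rho)$, such that*
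$$\|\varphi_h-y_h-\zeta_h\|_2\le e^{-k},\qquad\|y_h\|_2\le C,\qquad\|\zeta_h\|_2\le Ck^{-s-5/4},\qquad\operatorname{gw}(\zeta)\le Ck^{-\beta-1/4}.$$

*Proof.* Write $\langle\bar u,h\rangle=b+w\cdot x$, so that $\sum_ii^{2\alpha}w_i^2\le C$. Divide the parameters with $w\neq0$ into the shells $\eta/2<k^\alpha|w|\le\eta$, where $\eta\in2^{\mathbb Z}$. To each shell assign the degree
$$\mathsf d=k\eta^2\quad(\eta\ge1),\qquad\mathsf d=k\eta^{s/\alpha}\quad(\eta<1).$$
Let $\zeta_h$ be the part of the Hermite expansion of $\varphi_h$ of total degree greater than $\mathsf d$. If $w=0$, put $\zeta_h=0$.

*The low degrees.* Give the product Hermite polynomial with multi-index $\mathbf j$ the weight $\pi_{\mathbf j}=\prod_i(1+(i/k)^{2\alpha})^{j_i}$. Since $2\alpha>1$,
$$\sum_{\mathbf j}\pi_{\mathbf j}^{-1}=\prod_i\big(1+(k/i)^{2\alpha}\big)\le\exp\Big(k\int_0^\infty\log(1+t^{-2\alpha})\,dt\Big)\le e^{Ck}.\tag{7.2}$$
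By the multinomial formula, the weighted sum of the squared coefficients of $H_j(w\cdot x/|w|)$ is
$$\Big(\sum_i\frac{w_i^2}{|w|^2}\big(1+(i/k)^{2\alpha}\big)\Big)^j\le(1+C\eta^{-2})^j.$$
For $j\le\mathsf d$ this is at most $e^{Ck}$. Hence the corresponding sum for $\varphi_h-\zeta_h$ is at most $e^{C_1k}$.

Let $Y_0$ be spanned by the polynomials with $\pi_{\mathbf j}\le e^{(C_1+2)k}$, and let $y_h$ be the projection of $\varphi_h-\zeta_h$ onto $Y_0$. The first two bounds follow, and (7.2) bounds the dimension.

*The high degrees.* Integration by parts and (7.1) show that, uniformly in $t$ and for $j\ge1$, the $j$-th Hermite coefficient of $(X-t)_+$ is $O(j^{-5/4})$. Those of $\mathbf 1_{\{X>t\}}$ and of $X\mathbf 1_{\{X>t\}}=(X-t)_++t\mathbf 1_{\{X>t\}}$ are $O(j^{-3/4})$.

Along the segment from $h$ to $h'$, the derivative of the neuron has the form $\mathbf 1_{\{X>t\}}(v_0+v_1X+v_2X')$, possibly with $t=\pm\infty$. Here $X$ and $X'$ are independent standard normal linear forms in $x$, and $|v|=\|\langle\bar u,h-h'\rangle\|_2$. Summing the squared coefficients, we find that for $h,h'$ in the same shell,
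$$\|\zeta_h\|_2\le C\mathsf d^{-1/4}\mathsf a,\qquad\|\zeta_h-\zeta_{h'}\|_2\le C\mathsf d^{-1/4}\|\langle\bar u,h-h'\rangle\|_2,$$
where $\mathsf a=k^{-\alpha}\eta\,\mathsf d^{-1/2}\le1$. The first estimate gives $\|\zeta_h\|_2\le Ck^{-s-5/4}$.

Apply Lemma A.1 on one shell to the process $\mathcal W(\zeta_h)$, with the zero auxiliary family, $\mu=\rho$ and $p=\lceil\mathsf a^{-1/\alpha}\rceil$. The shell contributes at most
$$C\mathsf d^{-1/4}\big(\mathsf a\sqrt p+p^{-s}\big)\le C\mathsf d^{-1/4}\mathsf a^{s/\alpha}\le Ck^{-\beta-1/4}\min\{\eta^{-1/2},\eta^{s/(4\alpha)}\}$$
to $\operatorname{gw}(\zeta)$. Summing over $\eta\in2^{\mathbb Z}$ completes the proof. ∎

**Approximation.** Lemma 7.1 gives $d_r\le C(\log2r)^{-s-5/4}$. Theorem 3.2 with $r=\lceil N^{1/8}\rceil$ proves the upper bound for ReLU in Theorem 3.3.

**Learning.** We use (6.4) with $B=1$, $\delta=1/K$ and a better choice of $\mathsf w$. Choose $k\asymp\log K$ so that $\dim Y_0\le r=\lceil K^{1/8}\rceil$. For an orthonormal basis $(f_l)$ of $Y_0$, let
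$$A=\Big\{u:\ |\bar u|\le r,\ \sum_lf_l(u)^2\le r^2\Big\}.$$
Markov's inequality gives $\rho(A^c)\le C/r$. Let $Q$ project onto $\mathbf 1_AY_0$ in $L^2(\mu)$. For $f=\varphi_h-\varphi_{h'}-y_h+y_{h'}$, we have
$$\|(I-Q)(\varphi_h-\varphi_{h'})\|_{L^2(\mu)}^2\le\mu(f^2\mathbf 1_A)+4\mu(|\bar u|^2\mathbf 1_{A^c}).$$
The last term has expectation $O(r^{-1/2})$. Moreover,
$$\mathbb E\mu(f^2\mathbf 1_A)\le\varsigma^2\big(\|\zeta_h-\zeta_{h'}\|_2+2e^{-k}\big)^2.$$

The functions $f\mathbf 1_A$ are bounded by $Cr$. Their Rademacher complexity is at most $Cr/\sqrt K$, by contraction for the neurons and by Cauchy–Schwarz for $Y_0$. Symmetrization and a second contraction give
$$\mathbb E\sup_{h,h'}\big|\mu(f^2\mathbf 1_A)-\mathbb E\mu(f^2\mathbf 1_A)\big|\le CS^2r^2/\sqrt K.$$
Thus there is a random variable $\delta_0$ with $\mathbb E\delta_0\le CK^{-c}$ such that, for all $h,h'$, the right side of (6.5) is at most
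$$C\min\big\{\varsigma\|\zeta_h-\zeta_{h'}\|_2+\delta_0,\ \|\langle\bar u,h-h'\rangle\|_{L^2(\mu)}\big\}.$$

Since $\varphi_0=0$, Lemma A.1 permits the choice
$$\mathsf w=C\big(\varsigma\operatorname{gw}(\zeta)+\delta_0\sqrt p+\|\omega_p\|_{L^2(\mu)}\big).$$
With $p=\lceil k^{(\beta+1/4)/s}\rceil$, Lemmas 5.1(a) and 7.1 give $\mathbb E\mathsf w\le Ck^{-\beta-1/4}$. For $m,N\ge K$ we also have $\|F^\sharp\|_2^2\le C/K$. Taking expectations in (6.4) proves the upper bound for ReLU in Theorem 4.2.

### 7.2 Lower Bounds

Put $\varkappa=1$ when $\sigma=\sigma_*$, and $\varkappa=k^{-1/4}$ when $\sigma=\mathrm{ReLU}$.

**Lemma 7.2 (High-frequency profiles).** *For all large $k$ and all $0<\tau\le k^{-1/2}$, there are a Lipschitz function $F:\mathbb R\to\mathbb R$ and a unit vector $\psi\in\operatorname{span}\{H_j:k\le j\le512k\}$ with the following properties.*

(a) *If $h\in\mathcal U$ and $|h|^2\le\frac34$, then $u\mapsto F(\langle u,h\rangle)$ is an absolutely convex combination of neurons.*

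(b) *For every $y\in\mathbb R$,*
$$\mathbb E\,F'(\tau(X+y))^2\le C\varkappa^2,\qquad\mathbb E\big[F'(\tau(X+y))\psi(X)\big]\ge\varkappa\big(c-C\sqrt k\,|y|\big).$$

*Proof.* For $\sigma_*$, choose the least $i$ with $\Omega:=\pi8^i\tau\ge2\sqrt k$. For large $k$, we have $i\ge2$ and $\Omega\le16\sqrt k$. Put $F(t)=\sigma_*(3\cdot2^{-i-2}+t)$. Then $F'(\tau x)=\cos\Omega x$ for $|x|<2^{-i-2}/\tau$, and this radius is at least $ck^{1/6}$.

The squared moduli of the Hermite coefficients of $e^{i\Omega X}$ form a Poisson distribution with mean $\Omega^2\in[4k,256k]$. Hence $\cos\Omega X$ differs by $o(1)$ in $L^2$ from its projection onto the degrees between $k$ and $512k$. Its squared norm tends to $\frac12$. Let $\psi$ be the normalized projection. For $|y|\le1$,
$$\|F'(\tau(X+y))-\cos\Omega X\|_{L^2}\le\Omega|y|+o(1),$$
which proves (b). For $|y|>1$, (b) follows from $|F'|\le1$.

For ReLU, let $\psi$ be the normalization of $\sum_{j=k}^{2k}H_j(0)H_j$. By (7.1) and the identity $(\gamma H_j)'=-\sqrt{j+1}\,\gamma H_{j+1}$,
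$$(\gamma\psi)(0)\ge ck^{1/4},\qquad\sup|(\gamma\psi)'|\le Ck^{3/4}.$$
Take $F(t)=\frac12\big(t_+-(t-c_0\tau/\sqrt k)_+\big)$ with a small absolute constant $c_0$. Then $F'(\tau x)=\frac12\mathbf 1_{(0,c_0/\sqrt k)}(x)$. Integrating $\gamma$ and $\gamma\psi$ over the interval $(-y,-y+c_0/\sqrt k)$ proves (b).

In both cases the biases have modulus at most $\frac12$, which proves (a). ∎

Take $\tau=c_1k^{-\alpha}$ and write $x=(x_1,\dots,x_k)$. If $c_1$ is small, then for each unit vector $\vartheta\in\mathbb R^k$ we have $\tau\vartheta\cdot x=\langle u,h\rangle$ with $|h|\le\frac12$.

For $M\le e^{k/16}$, random sign vectors and Hoeffding's inequality provide unit vectors $\vartheta_1,\dots,\vartheta_M$ with $|\vartheta_i\cdot\vartheta_{i'}|\le\frac12$ for $i\neq i'$. Recall that
$$\mathbb E\,H_j(\vartheta\cdot x)H_{j'}(\vartheta'\cdot x)=\delta_{jj'}(\vartheta\cdot\vartheta')^j.$$
Since $M2^{-k}\le\frac12$, every unit vector $\phi$ with Hermite degrees at least $k$ satisfies
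$$\tfrac12I\preceq\operatorname{Gram}\big(\phi(\vartheta_i\cdot x)\big)_{i\le M}\preceq2I.\tag{7.3}$$

**Approximation.** Use Lemma 7.2(b) with $y=0$, together with $H_j'=\sqrt jH_{j-1}$. The part of $F(\tau X)$ of degree greater than $k$ then has norm at least $d:=c\varkappa\tau/\sqrt k$. By (7.3), the Gram matrix of the functions $F(\tau\vartheta_i\cdot x)$ is at least $\frac12d^2I$.

Choose $M=2r$ and an admissible $k\asymp\log2r$. The squared distances of these functions from any $r$-dimensional subspace sum to at least $rd^2/2$. By Lemma 7.2(a),
$$d_r\ge d/2\ge c\varkappa k^{-1-s}.$$
Theorem 3.2 gives both lower bounds. Only the first $k$ coordinates were used, so the argument also applies to $s=0$ with covariance $I_k/k$. This proves Theorem 3.3. ∎

**Learning.** We first record a consequence of the van Trees inequality. Let $(f_\theta)$, $\theta\in[-1,1]^{\mathcal I}$, be scalar functions of variation norm at most $1$. Suppose that they are Lipschitz in $\theta$, with a Lipschitz constant that is square-integrable in $u$. Let $(g_\iota)_{\iota\in\mathcal I}$ have Gram matrix at most $2I$, and suppose that for some $\Delta>0$ and almost every $\theta$,
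$$\|\partial_\iota f_\theta\|_2\le C\Delta,\qquad\langle\partial_\iota f_\theta,g_\iota\rangle_{L^2(\rho)}\ge c\Delta.\tag{7.4}$$

For the target $f_\theta e_1'$, the Fisher information about $\theta_\iota$ is $K\|\partial_\iota f_\theta\|_2^2/\varsigma^2$. Put the product prior from (A5) on $\theta$, and apply (A5) to $\langle f_\theta,g_\iota\rangle$ conditionally on the other coordinates. Summing over $\iota$ and using the bound on the Gram matrix, we obtain
$$R_K\ge c\,\frac{|\mathcal I|\Delta^2}{1+K\Delta^2}.\tag{7.5}$$

For $\rho_s$, take $k=\lceil16\log K\rceil$ and $p=\lceil k^{(1+s)/\alpha}\rceil\ge k$. Let $z=(x_{k+1},\dots,x_{k+p})$. For $\theta_1,\dots,\theta_M\in[-1,1]^p$, define
$$f_\theta=\frac1M\sum_{i=1}^MF\Big(\tau\Big(\vartheta_i\cdot x+\frac{c_2\,\theta_i\cdot z}{\sqrt{kp}}\Big)\Big),\qquad g_{il}=\psi(\vartheta_i\cdot x)\,z_l.$$
Since $\sqrt{\lambda_{k+p}}\asymp\tau/\sqrt k$, the weights acting on $z$ have norm at most $\frac12$ when $c_2$ is small. Hence $\|f_\theta\|_{\mathbb V}\le1$. By (7.3), the $g_{il}$ have Gram matrix at most $2I$.

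Put $\Delta=c_2\varkappa\tau/(M\sqrt{kp})$. Conditioning on $z$ and applying Lemma 7.2(b), we get $\|\partial_{il}f_\theta\|_2\le C\Delta$ and
$$\langle\partial_{il}f_\theta,g_{il}\rangle\ge\Delta\,\mathbb E\big[z_l^2\big(c-Cc_2|\theta_i\cdot z|/\sqrt p\big)\big]\ge c\Delta/2$$
for small $c_2$. Thus (7.4) holds. Moreover,
$$|\mathcal I|\Delta=Mp\Delta=c_2\varkappa\tau\sqrt{p/k}\asymp\varkappa k^{-\beta}.$$
For large $K$, we can choose $M\le K\le e^{k/16}$ so that $\Delta\asymp K^{-1/2}$. Then (7.5) gives $R_K\ge c\varkappa k^{-\beta}K^{-1/2}$, as required for both activations.

For the last assertion, let $M\asymp K^{1/4}$ be a power of two, and let $(\mathsf H_{ij})$ be an $M\times M$ Hadamard matrix. Take $u=(e_J+e_{M+J'})/\sqrt2$, where $J$ and $J'$ are independent and uniform on $\{1,\dots,M\}$. Define
$$f_\theta=\frac1M\sum_{i=1}^M\Big(\frac{\mathsf H_{iJ}+\theta_{iJ'}}{2\sqrt M}\Big)_+,\qquad g_{il}=\sqrt M\,\mathsf H_{iJ}\mathbf 1_{\{J'=l\}}.$$
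The $i$-th neuron has weight $(\mathsf H_{i\cdot},\theta_i)/\sqrt{2M}$, of norm at most $1$. The $g_{il}$ are orthonormal, and
$$\partial_{il}f_\theta=\tfrac12M^{-3/2}\mathbf 1_{\{\mathsf H_{iJ}=1,\ J'=l\}}.$$
Hence (7.4) holds with $\Delta=M^{-2}$ and $|\mathcal I|=M^2$. By (7.5), $R_K\ge cK^{-1/2}$. This proves Theorem 4.2. ∎

## Appendix A Auxiliary Probabilistic Results

Besides the standard symmetrization and contraction inequalities [14, Chapters 4 and 6], we use the following results.

**(A1) Rosenthal–Pinelis inequality** [20, Theorem 4.1]. If $X_i$ are independent, centered and Hilbert-valued, with $|X_i|\le b$, then for $p\ge2$,
$$\Big(\mathbb E\Big|\sum_iX_i\Big|^p\Big)^{1/p}\le C_p\Big(\Big(\sum_i\mathbb E|X_i|^2\Big)^{1/2}+b\Big).$$

**(A2) One-sided bounded differences** [5, Theorem 6.7]. Let $Z$ be a function of independent variables, and let $Z_i$ be its infimum over the $i$-th variable. If $\sum_i(Z-Z_i)^2\le V$ for a constant $V$, then $\mathbb P(Z>\mathbb EZ+t)\le e^{-t^2/(2V)}$.

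**(A3) Bernstein's inequality** [5, Chapter 2]. If $X_1,\dots,X_K\in[0,b]$ are independent and identically distributed, then $K^{-1}\sum_iX_i\le2\mathbb EX_1+2b\ell/K$ with probability at least $1-e^{-\ell}$.

**(A4) Optimistic bound** [25, Theorem 1, with squared loss and zero labels]. Let a class of real functions be bounded by $b$, and suppose that its Rademacher complexity on every sample of size $K$ is at most $\mathfrak R$. For $\ell\ge1$, with probability at least $1-e^{-\ell}$, every $f$ in the class satisfies
$$\mathbb Ef^2\le2\|f\|_K^2+C\big(\mathfrak R^2\log^3(2K)+b^2\ell/K\big).$$

**(A5) Van Trees inequality** [9]. Let $\theta$ have density $\cos^2(\pi\theta/2)$ on $[-1,1]$. Suppose that the likelihood is absolutely continuous in $\theta$, with centered score and Fisher information $I(\theta)$. For every absolutely continuous $\Phi$ and every estimator $\widehat\Phi$,
$$\mathbb E(\widehat\Phi-\Phi(\theta))^2\ge\frac{(\mathbb E\Phi'(\theta))^2}{\pi^2+\mathbb EI(\theta)}.$$

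**(A6) Talagrand's comparison theorem** [26, Chapter 2]. If a separable process satisfies $\|X_h-X_{h'}\|_{\psi_2}\le\|G_h-G_{h'}\|_{L^2}$ for a centered Gaussian process $G$, then $\mathbb E\sup_{h,h'}|X_h-X_{h'}|\le C\,\mathbb E\sup_hG_h$.

**Lemma A.1 (Two-scale comparison).** *Let $\mu$ be a finite measure on $\mathcal U$ with finite second moment, and let $(\zeta_h)$ be a family in a Hilbert space. Suppose that a separable process indexed by a subset of $\mathbb B$ satisfies*
$$\|X_h-X_{h'}\|_{\psi_2}\le\min\big\{|\zeta_h-\zeta_{h'}|+\delta_0,\ L_0\|\langle\bar u,h-h'\rangle\|_{L^2(\mu)}\big\}.$$
*Then, for every integer $p\ge1$,*
$$\mathbb E\sup_{h,h'}|X_h-X_{h'}|\le C\big(\operatorname{gw}(\zeta)+\delta_0\sqrt p+L_0\|\omega_p\|_{L^2(\mu)}\big).$$

*Proof.* Use the cells of Lemma 5.1 with $k=p$, and let $i(h)$ be the cell containing $h$. Take the following objects independently: an isonormal process $\mathcal W$, standard normal variables $g_i$, and a centered Gaussian vector $\mathsf g$ in $\overline{\mathcal U}$ with covariance $\int D_p\bar u\otimes D_p\bar u\,d\mu$. Put
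$$G_h=\mathcal W(\zeta_h)+\delta_0g_{i(h)}+L_0\langle\mathsf g,z_p(h)\rangle.$$
For $h,h'$ in different cells, $\|G_h-G_{h'}\|_{L^2}\ge(|\zeta_h-\zeta_{h'}|+\delta_0)/\sqrt2$. Within one cell, this norm is at least $L_0\|\langle\bar u,h-h'\rangle\|_{L^2(\mu)}$. Hence (A6) applies to $\sqrt2\,G$. Finally,
$$\mathbb E\sup_hG_h\le\operatorname{gw}(\zeta)+\delta_0\sqrt{2\log J_p}+2L_0\|\omega_p\|_{L^2(\mu)},$$
and $\log J_p\le(s+3)p$. ∎
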